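\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}[section]
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathrm E}
\def\P{\mathrm P}
\def\d{\mathrm d}
\def\e{\mathrm e}
\def\i{\mathrm i}
\def\1{{\bf 1}}
\def\X{\mathfrak{X}}
\def\F{\mathcal{F}}
\def\I{\mathcal{I}}
\newcommand{\noi}{\noindent}

\begin{document}

\title{The cost of aggregation in long-horizon forecasting\\ of random-coefficient AR(1) processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{\X(t)\}$ be the mixed moving average obtained by aggregating random-coefficient AR(1) processes whose innovations are attracted to an infinitely divisible law $W$. We compare the best $k$-step forecast of $\X$ from its own past with the best forecast from the micro data. We assume that $W$ has zero mean and finite variance, and that the mixing distribution stays away from $-1$ and has a density asymptotic to $C(1-a)^\beta$, $\beta>0$, at the unit root. We find the limit, as $k\to\infty$, of the fraction of predictable variance lost by aggregation. It is zero if and only if $W$ has no Gaussian component, whereas for linear forecasts it is always positive. If $W$ has no Gaussian component, a finite moment of order above two, and L\'evy tails of exact order $u^{-\alpha}$ as $u\to0$, $0<\alpha<2$, then the lost fraction equals $k^{-\gamma+o(1)}$, where
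$\gamma=\min\{\frac13,\,1-\frac\alpha2,\,\frac{\beta}{\alpha+\beta},\,\frac{\beta(2-\alpha)}{\alpha}\}$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Consider $N$ independent random-coefficient AR(1) processes
\begin{equation}\label{AR}
X^{(N)}_i(t)=a_iX^{(N)}_i(t-1)+\varepsilon^{(N)}_i(t),\qquad t\in\Z,\quad i=1,\dots,N.
\end{equation}
Their coefficients have a common distribution $\Phi$, and their innovations form a triangular array attracted to an infinitely divisible (ID) law $W$. Philippe, Puplinskait\.e and Surgailis (2014, Thm.~2.1) proved, under a tail condition on the array and $\E(1-|a_1|)^{-1}<\infty$, that the sum of these processes converges to
\begin{equation}\label{mix}
\X(t)=\sum_{s\le t}\int_{(-1,1)}a^{t-s}M_s(\d a),\qquad t\in\Z .
\end{equation}
Here the $M_s$ are i.i.d.\ ID random measures with $\log\E\e^{\i\xi M_s(A)}=\Phi(A)\log\E\e^{\i\xi W}$. A Gaussian $W$ gives the long memory model of Robinson (1978) and Granger (1980), and a stable $W$ that of Puplinskait\.e and Surgailis (2010). The analogue in continuous time is the supOU process of Barndorff-Nielsen (2001).

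Let $\sigma^2$ be the Gaussian variance of $W$ and $\pi$ its L\'evy measure. Throughout the paper we assume that
\begin{equation}\label{Wcond}
\E W=0,\qquad 0<\sigma_W^2:=\sigma^2+\int_\R y^2\pi(\d y)<\infty ,
\end{equation}
that $\Phi$ is concentrated on $[a_-,1)$ for some $a_->-1$, and that near $1$ it has a density satisfying
\begin{equation}\label{bcond}
\phi(a)\sim C(1-a)^\beta,\qquad a\to1,\qquad\text{for some } C,\beta>0 .
\end{equation}
The covariance of $\X$ is then $r(k)=\sigma_W^2\E[a^k/(1-a^2)]\sim c_rk^{-\beta}$ with $c_r>0$, where $a$ has law $\Phi$.

We ask how much a forecaster loses by seeing only the aggregate. Someone who knows all the coefficients and all the micro series up to time $0$ forecasts their sum at time $k$ by $\sum_ia_i^kX_i^{(N)}(0)$. In the limit model (\ref{mix}) this corresponds to the {\it micro forecast}
\begin{equation}\label{micro}
Y_k:=\E[\X(k)\,|\,M_s,\,s\le0]=\sum_{s\le0}\int_{(-1,1)}a^{k-s}M_s(\d a),\qquad \E Y_k^2=r(2k).
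\end{equation}
Someone who knows only $\F:=\sigma\{\X(t),t\le0\}$ uses $\E[\X(k)|\F]=\E[Y_k|\F]$. The {\it relative loss} is the difference of the two mean square errors divided by the predictable variance $r(2k)$:
\begin{equation}\label{loss}
\Delta(k):=\frac{\E\big(Y_k-\E[Y_k|\F]\big)^2}{\E Y_k^2}\in[0,1].
\end{equation}
We write $\Delta_{\rm lin}(k)$ for the same ratio with the best linear forecast in place of $\E[Y_k|\F]$.

For linear forecasts of a sum of finitely many series this comparison is classical; see Tiao and Guttman (1980), Kohn (1982) and L\"utkepohl (1987). The linear theory of (\ref{mix}) depends on $r$ alone. Celov et al.\ (2010) study the moving average representation of the aggregate, and Inoue (2000) treats prediction for completely monotone covariances. Nonlinear forecasts are known to help for non-minimum phase linear sequences; see Rosenblatt (2000). The disaggregation problem of Leipus et al.\ (2006) and Philippe et al.\ (2014, Sec.~4) concerns the law $\Phi$, whereas $Y_k$ depends on the realized state of the micro series. Philippe et al.\ (2014, Sec.~3) discovered that the Gaussian component and the small jumps of $W$ decide the limit of the partial sums of $\X$. Grahovac et al.\ (2019) extended this to supOU processes and showed that moments can grow faster than the limit law suggests, an effect that is also essential below. Curato and Stelzer (2019) bound weak dependence coefficients of mixed moving averages by quantities like $(\E Y_k^2)^{1/2}$. We know of no earlier result on $\Delta(k)$ for non-Gaussian $W$.

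Theorem \ref{first} (Sec.~3) states that, under the above assumptions,
\begin{equation}\label{limits}
\Delta_{\rm lin}(k)\to1-\rho_\beta,\qquad \Delta(k)\to\frac{\sigma^2}{\sigma_W^2}(1-\rho_\beta),\qquad k\to\infty ,
\end{equation}
with an explicit $\rho_\beta\in[0,1)$ that vanishes for $\beta\ge1$. Thus only the Gaussian component of $W$ causes a loss in the limit. When $\sigma=0$, one aggregated series is asymptotically as good as the whole panel. When in addition $\beta\ge1$, the best forecast from the aggregate recovers asymptotically all of the predictable variance, and the best linear forecast none of it.

Section 4 finds the rate at which the loss disappears. Put $\Pi(u):=\pi(\{|y|>u\})$ and suppose that for some $0<\alpha<2$ and $u_0>0$
\begin{equation}\label{acond}
\sigma=0,\qquad cu^{-\alpha}\le\Pi(u)\le Cu^{-\alpha},\quad 0<u\le u_0 .
\end{equation}
If also $\E|W|^{2+\delta}<\infty$ for some $\delta>0$, then $\Delta(k)=k^{-\gamma+o(1)}$ by Theorem \ref{second}, where
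\begin{description}
\item[{\rm (i)}] \ $\gamma=1/3$ \ if $\alpha\le2\beta$ and $\alpha\le4/3$,
\item[{\rm (ii)}] \ $\gamma=1-\alpha/2$ \ if $\alpha\le2\beta$ and $\alpha\ge4/3$,
\item[{\rm (iii)}] \ $\gamma=\beta/(\alpha+\beta)$ \ if $\alpha\ge2\beta$ and $(\alpha+\beta)(2-\alpha)\ge\alpha$,
\item[{\rm (iv)}] \ $\gamma=\beta(2-\alpha)/\alpha$ \ if $\alpha\ge2\beta$ and $(\alpha+\beta)(2-\alpha)\le\alpha$.
\end{description}
The lines $\alpha=1+\beta$ and $\beta=1$, which separate the limits of the partial sums, play no role here.

The following heuristics explain the four regions. A jump of size $y$ at time $s$ leaves the trace $ya^{t-s}$ in the aggregate, and it matters at horizon $k$ only if $1-a$ is of order $1/k$ or less. From $m$ observations one can read a level up to $m^{-\theta}$ and a slope up to $m^{-1-\theta}$, where
\begin{equation}\label{theta}
\theta:=\min\{1/2,\ \beta/\alpha\}.
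\end{equation}
A jump of age $m$ is therefore extrapolated with error $\min\{|y|,km^{-1-\theta}\}$. In (i) and (iii) the loss comes from jumps of size about $1$ that are too recent to show their slope. In (ii) and (iv) it comes from jumps of size about $k^{-\theta}$, which are too small to be seen. The main difficulty is that several overlapping traces may imitate a single one. This is dealt with in Theorem \ref{tail} (Sec.~2), on which both upper bounds rest.

Some questions remain open. We do not identify the factor $k^{o(1)}$, and our forecasts use the laws $\Phi$ and $W$. For Gamma and compound Poisson $W$ we obtain only an upper bound on the rate (Remark \ref{gam}).

The letters $C$ and $c$ denote positive constants, not necessarily the same at each occurrence. Time intervals consist of integers, and $k$ is always taken large enough.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
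\section{Recovery of the micro forecast}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\nu$ be the product of the counting measure on $\Z$ and $\Phi$. By the L\'evy--It\^o decomposition,
\begin{equation}\label{LI}
\X(t)=\X^G(t)+\int h_z(t)\,(\mathcal N-\lambda)(\d z),\qquad h_z(t):=ya^{t-s}\1(t\ge s),\quad z=(s,a,y),
\end{equation}
where $\X^G$ is Gaussian and $\mathcal N$ is an independent Poisson process with intensity $\lambda:=\nu\otimes\pi$. We call a point $z$ of $\mathcal N$ a {\it shot}, with {\it birth time} $s$, {\it size} $y$ and {\it lifetime} $L=L_z:=(1-|a|)^{-1}$. From (\ref{bcond}), for all $\ell,p>0$,
\begin{equation}\label{Lmom}
\begin{gathered}
\P(L>\ell)\le C\ell^{-1-\beta},\qquad \E L\1(L>\ell)\le C\ell^{-\beta},\\
\E(L\wedge k)^{1+\beta}\le C\log k,\qquad \sum_{i\ge k}\E|a|^{pi}\le C_pk^{-\beta}.
\end{gathered}
\end{equation}

Let $\{M'_s,s\le0\}$ be a conditionally independent copy of $\{M_s,s\le0\}$ given $\F$, and mark with a prime everything built from it. The two copies have the same law, $\X'(t)=\X(t)$ for $t\le0$, and
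\begin{equation}\label{replica}
2r(2k)\Delta(k)=\E(Y_k-Y_k')^2 .
\end{equation}
In this section we assume that, for some $0<\alpha\le2$,
\begin{equation}\label{Ucond}
\sigma^2+\int_\R(y^2\wedge u^2)\,\pi(\d y)\le Cu^{2-\alpha},\qquad u>0 .
\end{equation}
For $\alpha=2$ this follows from (\ref{Wcond}), and for $\alpha<2$ from (\ref{Wcond}) and (\ref{acond}). With $\theta$ as in (\ref{theta}), put
$$
\overline\Pi(x):=x^{-\alpha}\wedge x^{-2},\qquad m(x):=\Big(\frac{k}{x\wedge1}\Big)^{1/(1+\theta)} .
$$
Note that $\Pi\le C\overline\Pi$.

\begin{thm}\label{tail}
Assume (\ref{Wcond}), (\ref{bcond}) and (\ref{Ucond}). Let $0<\eta<\theta$ and let $A\ge1$ be an integer. Then for all sufficiently large $k$ and all $x\ge k^{\eta-\theta}$,
\begin{equation}\label{tailbd}
\P(|Y_k-Y'_k|>x)\le k^{\eta}\,m(x)\,k^{-1-\beta}\,\overline\Pi(x)+k^{-A}.
\end{equation}
\end{thm}

The proof needs some notation and two lemmas. Only shots born at $s\le0$ are considered. Fix an integer $J\ge6$, to be taken large. In this section constants may depend on $J$ and $A$, but not on $k$ or $x$. Set
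$$
b:=8\lfloor k^{1/J}/8\rfloor,\qquad \kappa:=6(1+\beta)/\alpha,\qquad u_j:=b^{\kappa-\theta j},\qquad v_j:=b^3u_j,\qquad 0\le j\le J .
$$
Then $k/2\le b^J\le k$ and $u_j\ge k^{-1/2}$. Since $\alpha\theta\le\beta$,
\begin{equation}\label{sparse}
b^{-\beta j}u_j^{-\alpha}\le b^{-6(1+\beta)} .
\end{equation}
A shot has {\it level} $j$ if $L>b^{j-3}$ and $|y|>u_j$; it may have several levels. Let $f_j(t)$ be the sum of $h_z(t)$ over the shots of level $j$. This sum converges absolutely, and its mean is the same for all $t\le0$. A shot is {\it alive} at $t$ if $s\le t\le s+bL$, and {\it expired} at $t$ if $t>s+bL$.

We say that an event holds with overwhelming probability (w.o.p.) if its complement has probability $O(k^{-p})$ for every $p$. The following facts hold uniformly in $t$.

\smallskip
\noi(a) Restrict the integral defining $\X(t)$ to a nonrandom set of pairs $(s,a)$ with $L>b^{j-3}$, and delete the jumps $|y|>u_j$ together with their compensator. The resulting variable $U$ satisfies $|U|\le bu_j$ w.o.p. Indeed, $\E U^2\le Cb^{-\beta(j-3)}u_j^{2-\alpha}\le u_j^2$ and the jumps are bounded by $u_j$, so that $\E\e^{\pm U/u_j}\le\e$.

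\smallskip
\noi(b) The integral defining $\X(t)$, restricted to a nonrandom set of pairs with $t>s+bL$, has variance $O(\e^{-2b})$. The sum of $|h_z(t)|$ over the shots of level $j$ expired at $t$ has mean $O(k\e^{-b})$. Hence both are at most $1/k$ in absolute value w.o.p.

\smallskip
\noi(c) The number of shots of level $j$ that are alive somewhere in a given interval of length $b^{j+1}$ is Poisson. By (\ref{Lmom}) and (\ref{sparse}), its mean is at most $Cb^{4+3\beta}b^{-\beta j}u_j^{-\alpha}\le1/b$.

\smallskip
The first lemma measures the level of the series in the presence of short-lived shots. Its statistic is a variant of the remedian of Rousseeuw and Bassett (1990), with trimmed means in place of medians.

\begin{lemma}\label{stat}
There are functions $T_j:\R^{b^j}\to\R$ with
\begin{equation}\label{mono}
\min_t h(t)\le T_j(g+h)-T_j(g)\le\max_th(t),\qquad g,h\in\R^{b^j},
\end{equation}
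and nonrandom numbers $\mu_j$ such that, w.o.p., $|T_{j-1}((\X-f_j)|_I)-\mu_j|\le v_j$ for all $1\le j\le J$ and all intervals $I\subset[-k^2,0]$ of length $b^{j-1}$.
\end{lemma}

\noi{\it Proof.} Let $T_0$ be the identity. To define $T_{j+1}$, cut its argument into $b$ blocks of length $b^j$ and apply $T_j$ to every second block. Discard the $b/8$ smallest and the $b/8$ largest of these $b/2$ values, and average the rest. Each $T_j$ is nondecreasing and commutes with the addition of constants, which gives (\ref{mono}).

Let $\X_j(t)$ be the integral (\ref{mix}) restricted to $L\le b^{j-2}$ and $t\le s+bL$. It is stationary, and $\X_0=0$. We show by induction that on a block of length $b^j$ the value $T_j(\X_j)$ is w.o.p.\ within $e_j:=(2\log k)^jbu_j$ of a constant. This is trivial for $j=0$.

Since $\X_{j+1}(t)$ depends only on $M_s$, $t-b^j\le s\le t$, the $b/2$ values of $T_j(\X_{j+1})$ that enter $T_{j+1}(\X_{j+1})$ are i.i.d. By (a) and (c), with probability $1-o(1)$ the difference $\X_{j+1}-\X_j$ stays within $bu_j$ of a constant on a whole block. By (\ref{mono}) and the induction hypothesis, each of the $b/2$ values therefore lies with probability $1-o(1)$ in a fixed interval of length $4e_j$. W.o.p.\ at most $b/8$ of them fall outside it, and then the trimmed mean is not changed by projecting all values onto this interval. After the projection, changing one value changes the trimmed mean by at most $16e_j/b$. By the bounded differences inequality (McDiarmid, 1989), it deviates from its expectation by more than $2e_jb^{-1/2}\log k$ with probability at most $2\exp\{-(\log k)^2/16\}$. Since $\theta\le1/2$, we have $2e_jb^{-1/2}\log k\le e_{j+1}$, and the induction is complete.

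By (a) and (b), $\X-f_j-\X_{j-1}$ is w.o.p.\ within $bu_j+1/k$ of a constant on $[-k^2,0]$. Since $e_{j-1}+bu_j+1/k\le v_j$, the lemma follows from (\ref{mono}) and a union bound. \hfill$\Box$

\medskip
The second lemma is an extrapolation bound for exponential sums, in the spirit of the power sum method of Tur\'an (1984). What matters is that each term after the first costs a factor governed by its own lifetime.

\begin{lemma}\label{extra}
Let $g(t)=\sum_{i=1}^pc_ia_i^t$, where $p\le R$, $0<a_i<1$ and $L_i:=(1-a_i)^{-1}$. Let $q\ge1$ be an integer. If $|g|\le v$ on $\{0,\dots,Rq\}$, then for every integer $t\ge0$
$$
|g(t)|\le R2^Rv\prod_{i=2}^p\Big(1+\frac{t\wedge L_i}{q}\Big).
$$
\end{lemma}

\noi{\it Proof.} Write $t=t_0+nq$ with $0\le t_0<q$. We have $\sum_{l\ge0}g(t_0+lq)w^l=Q(w)/\prod_i(1-a_i^qw)$ for a polynomial $Q$ of degree less than $p$. Multiplying out shows that the absolute values of the coefficients of $Q$ sum to at most $p2^pv$. The coefficients of $\prod_i(1-a_i^qw)^{-1}$ of order at most $n$ are bounded by $\prod_{i\ge2}\sum_{l=0}^na_i^{ql}$. Each of the last sums is at most $1+t/q$, and also at most $(1-\e^{-q/L_i})^{-1}\le1+L_i/q$. \hfill$\Box$

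\medskip
\noi{\it Proof of Theorem \ref{tail}.} {\it Step 1: the good event.} Pool the shots of $\mathcal N$ and $\mathcal N'$, reversing the signs of the sizes in $\mathcal N'$. For a set $S$ of pooled shots put $F_S:=\sum_{z\in S}h_z$. Let $R:=2J(A+3)$. Outside an event of probability at most $k^{-A}$, the following statements hold for all $1\le j\le J$.
\begin{description}
\item[{\rm (G1)}] In any subinterval of $[-k^2,0]$ of length $b^{j+1}$, at most $R$ pooled shots of level $j$ are alive at some time.
\item[{\rm (G2)}] For $|t|\le k^2$, the sum of $|h_z(t)|$ over the pooled shots of level $j$ expired at $t$ is at most $2/k$.
\item[{\rm (G3)}] $|Y_k-Y_k'-(f_J-f_J')(k)|\le v_J$.
\item[{\rm (G4)}] $\min_I(f_j-f_j')\le2v_j$ and $\max_I(f_j-f_j')\ge-2v_j$ for every interval $I\subset[-k\log k,0]$ of length $b^{j-1}$.
\end{description}
Here (G1) follows from (c), (G2) from (b), and (G3) from (a) and (b). To get (G4), apply Lemma \ref{stat} to both copies and use (\ref{mono}) with the identity $\X'-f_j'=(\X-f_j)+(f_j-f_j')$. This is the only use of the joint law of the two copies. Steps 2 and 3 are deterministic consequences of (G1)--(G4).

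\smallskip
{\it Step 2: gaps and clusters.} Let $j\ge4$, so that shots of level $j$ have $a>0$. A {\it $j$-gap} is an interval $(t_0,t_0+b^j]\subset[-k\log k,0]$ in which no pooled shot of level $j$ is born. Given such a gap, let $S(t_0)$ be the set of pooled shots of level $j$ born at or before $t_0$. We claim that
\begin{equation}\label{gap}
|F_{S(t_0)}(t)|\le Cv_j,\qquad t_0+b^j\le t\le t_0+(R+4)b^j .
\end{equation}
By (G1) and (G2), on $(t_0,k^2]$ the function $F_{S(t_0)}$ is within $2/k$ of a sum $g$ of at most $R$ exponentials. On the gap, $F_{S(t_0)}=f_j-f_j'$. Unless $g$ vanishes, its derivative has at most $R-1$ real zeros, so $g$ is monotone on a subinterval of the gap of length at least $b^j/R$. Apply (G4) to the first and to the last $b^{j-1}$ points of this subinterval. By monotonicity, $|g|\le3v_j$ at all points in between. Lemma \ref{extra} with $q=\lfloor b^j/(2R^2)\rfloor$ now gives (\ref{gap}).

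Link two pooled shots of level $j$ if their birth times differ by at most $b^j$, and call the connected components {\it $j$-clusters}. Let $S$ be a $j$-cluster containing a shot $z_0$ born at $s_0\in(-(R+1)b^J,0]$. By (G1), $|S|\le R$, and its first and last birth times satisfy $s_+-s_-\le Rb^j$.

Suppose in addition that $s_0\le-b^{j+1}$. Then $S$ is preceded and followed by $j$-gaps, and $F_S=F_{S(s_+)}-F_{S(s_--b^j-1)}$. Hence (\ref{gap}) gives
\begin{equation}\label{clus0}
|F_S(t)|\le Cv_j,\qquad s_++b^j\le t\le s_++2b^j .
\end{equation}
Put $\ell_z:=\min\{b^4L_z,bk\}$, so that $\ell_z\ge b^{j+1}$ for every shot of level $j$. Lemma \ref{extra} with $q=\lfloor b^j/R\rfloor$ turns (\ref{clus0}) into
\begin{equation}\label{clus}
|F_S(k)|\le Cv_j\prod_{z\in S\setminus\{z_0\}}\frac{\ell_z}{b^j}.
\end{equation}

{\it Step 3: a chain of clusters.} Let $j_0$ be the least integer with $b^{j_0}\ge b^{\kappa+6}m(x)$. Since $k^{2/3}\le m(x)\le k^{1-2\eta/3}$, we have $4\le j_0\le J$ when $J$ is large. Moreover,
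\begin{equation}\label{j0}
x\ge b^3v_{j_0}\,k/b^{j_0}\ge b^3v_{j_0}.
\end{equation}
Suppose that $|Y_k-Y_k'|>x$. Call a pooled shot {\it principal} if it is alive at time $k$ and $|y|>u_{j_0}$. Such a shot has $L\ge k/b$, so it has all the levels $j_0,\dots,J$. By (G2), any $R$ nonprincipal shots of a common level contribute at most $Ru_{j_0}+2/k=o(x)$ at time $k$.

By (G1) there is a $J$-gap $(t_0,t_0+b^J]$ inside $(-(R+1)b^J,0]$, and at most $R$ shots of level $J$ are born after it. Let $\mathcal P$ be the set of principal shots born after it. From (G3), (\ref{gap}) and (\ref{j0}) we obtain $|F_{\mathcal P}(k)|>x/2$.

For $j_0\le j\le J$ the $j$-clusters partition $\mathcal P$ into at most $R$ classes. The partition for $j-1$ refines that for $j$, because $Rb^{j-1}\le b^j$. Choose at each stage the class with the largest absolute contribution at time $k$, and at the end the shot with the largest one. This gives a shot $z_0\in\mathcal P$ whose $j$-clusters $S_j$ satisfy
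\begin{equation}\label{chain}
|h_{z_0}(k)|\ge cx,\qquad |F_{S_j}(k)|\ge cx,\quad j_0\le j\le J .
\end{equation}
Here we used that $S_j\setminus\mathcal P$ has no principal shots, since $S_j$ cannot reach across the $J$-gap.

Let $s_0$ be the birth time of $z_0$. If $|s_0|<b^{j_0+1}$, then one of the copies has a shot born in $(-b^{j_0+1},0]$ with $L\ge k/b$ and $|y|\ge cx$. The probability of this is at most
\begin{equation}\label{young}
Cb^{2+\beta}\,b^{j_0}k^{-1-\beta}\overline\Pi(x).
\end{equation}

Otherwise $b^{n+1}\le|s_0|<b^{n+2}$ for some $j_0\le n<J$. Then (\ref{clus}), (\ref{j0}) and (\ref{chain}) give
\begin{equation}\label{prodj}
\prod_{z\in S_j\setminus\{z_0\}}\frac{\ell_z}{b^j}\ge\frac{cx}{v_j}\ge\frac{b^2k}{b^{j_0}},\qquad j_0\le j\le n .
\end{equation}
Each factor on the left is at most $bk/b^{j_0}$, so $|S_j|\ge3$ for all these $j$. For $z\in S^*:=S_{j_0}\cup\dots\cup S_n$ let $j(z)$ be the least $j$ with $z\in S_j$, and let $i(z)$ be the number of $j<n$ with $z\in S_j$. Then $\ell_z/b^{j(z)}\ge b^{i(z)}$ for all $z\in S^*$, and $\ell_z/b^{j(z)}\ge b^{i(z)}\ell_z/b^n$ for $z\in S_n$. Using $\sum_zi(z)\ge3(n-j_0)$, $\ell_{z_0}\ge k$ and (\ref{prodj}) with $j=n$, we get
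\begin{equation}\label{prod}
\prod_{z\in S^*}\frac{\ell_z}{b^{j(z)}}\ \ge\ b^{3(n-j_0)}\,\frac{k}{b^n}\,\frac{k}{b^{j_0}}\ =\ \big(kb^{n-2j_0}\big)^2 .
\end{equation}
Also, $|h_{z_0}(t)|\ge cx$ for $s_0\le t\le k$, while $F_{S_{j_0}}(t)=o(x)$ for some such $t$ by (\ref{clus0}). Hence $S_{j_0}$ contains at least two shots with $|y|\ge c_1x$, for a constant $c_1>0$.

\smallskip
{\it Step 4: the probability of a chain.} Take $t_*\in b^{j_0}\Z$ with $s_0\le t_*<s_0+b^{j_0}$. For given $n$ there are at most $b^{n+2-j_0}$ possible values of $t_*$. Fix $n$ and $t_*$. Let $E_j$ be the set of all $z$ of level $j$ with $|s-t_*|\le b^{j+1}$; it contains $S_j$. Define
$$
w(z):=\sum_{j=j_0}^n\Big(\frac{\ell_z}{b^j}\Big)^{1+\beta}\1(z\in E_j)+\Theta\Big(\frac{\ell_z}{b^{j_0}}\Big)^{1+\beta}\1(z\in E_{j_0},\,|y|\ge c_1x),
\qquad\Theta:=\frac{b^{\beta j_0-6(1+\beta)}}{\overline\Pi(x)} .
$$
By (\ref{Lmom}) and (\ref{sparse}), $\int w\,\d\lambda\le Cb^{1+4(1+\beta)-6(1+\beta)}\log k\le1$. Therefore
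$$
\E\prod_{z\in\mathcal N}(1+w(z))=\exp\Big\{\int w\,\d\lambda\Big\}\le\e .
$$
By (\ref{prod}) and the two large shots of $S_{j_0}$, the product of $1+w(z)$ over the pooled shots is at least $\Theta^2(kb^{n-2j_0})^{2(1+\beta)}$. The product over one of the two copies is thus at least $\Theta(kb^{n-2j_0})^{1+\beta}$. Markov's inequality, summed over $t_*$, bounds the probability of this by
$$
Cb^{n+2-j_0}\,\Theta^{-1}(kb^{n-2j_0})^{-1-\beta}=Cb^{8+6\beta}\,b^{-\beta(n-j_0)}\,b^{j_0}k^{-1-\beta}\overline\Pi(x).
$$
Sum over $n$, add (\ref{young}) and use $b^{j_0}\le b^{\kappa+7}m(x)$. We obtain (\ref{tailbd}) with $Cb^{15+6\beta+\kappa}$ in place of $k^\eta$. The exponent of $b$ does not depend on $J$, and $b\le k^{1/J}$, so it remains to take $J$ large. \hfill$\Box$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Limit of the relative loss}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

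Put $\rho_\beta:=0$ for $\beta\ge1$. For $0<\beta<1$ let $d:=(1-\beta)/2$ and
\begin{equation}\label{rho}
\rho_\beta:=\frac{2^\beta}{\beta B},\qquad B:=\frac{\Gamma(d)\Gamma(\beta)}{\Gamma(d+\beta)}=\int_0^\infty\big(u(1+u)\big)^{d-1}\d u .
\end{equation}
Since $u(1+u)<(u+1/2)^2$, we have $B>2^\beta/\beta$, that is, $\rho_\beta<1$.

\begin{thm}\label{first}
Assume (\ref{Wcond}) and (\ref{bcond}). Then
$$
\lim_{k\to\infty}\Delta_{\rm lin}(k)=1-\rho_\beta,\qquad
\lim_{k\to\infty}\Delta(k)=\frac{\sigma^2}{\sigma_W^2}(1-\rho_\beta).
$$
In particular, $\Delta(k)\to0$ if and only if $\sigma=0$, and $\Delta(k)/\Delta_{\rm lin}(k)\to1$ if and only if $W$ is Gaussian.
\end{thm}

\begin{rem}{\rm The first limit belongs to the linear theory of long memory, cf.\ Inoue (2000), and is derived here for completeness. The second one needs no condition on $\pi$ beyond finite variance.}
\end{rem}

\noi{\it Proof.} We may take $\sigma_W=1$. Superscripts $G$ and $P$ denote the Gaussian and the Poisson part of a stochastic integral.

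\smallskip
{\it Step 1: linear forecasts.} The spectral density of $\X$ is proportional to $f(\omega):=\E|1-a\e^{\i\omega}|^{-2}\ge1/4$. Let $\X(t)=\sum_{j\ge0}\psi_j\zeta(t-j)$ be the Wold decomposition, with $\psi_0>0$ and $\E\zeta(0)^2=1$. The function $\Psi(w):=\sum_j\psi_jw^j$ is outer, with $|\Psi|^2=f$ on the unit circle. Thus $|1/\Psi|\le2$ in the disc, and $2\log\Psi(a)$ is the Poisson integral of $\log f$ at $a\in(-1,1)$. Write $1/\Psi(w)=\sum_ip_iw^i$. By bounded convergence, $\sum_ip_i\varrho^i\X(-i)\to\zeta(0)$ in $L_2$ as $\varrho\uparrow1$. Taking covariances with $\X(j)$ yields
\begin{equation}\label{wold}
\psi_j=\E\Big[\frac{a^j}{(1-a^2)\Psi(a)}\Big],\qquad j\ge0 .
\end{equation}
We also have $1-\Delta_{\rm lin}(k)=\sum_{j\ge k}\psi_j^2/r(2k)$.

If $\beta>1$, then (\ref{wold}) gives $\psi_j=O(j^{-\beta})$. If $\beta=1$, then $f(\omega)\to\infty$ as $\omega\to0$, so $\Psi(a)\to\infty$ as $a\to1$ and $\psi_j=o(1/j)$. In both cases $\Delta_{\rm lin}(k)\to1$.

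If $\beta<1$, then $|1-\e^{\i\omega}|^{2d}f(\omega)$ extends by (\ref{bcond}) to a positive continuous function on the circle. Hence $\Psi(a)\sim C(1-a)^{-d}$, and (\ref{wold}) gives $\psi_j\sim c_\psi j^{d-1}$ with $c_\psi>0$. It follows that $\sum_{j\ge k}\psi_j^2\sim c_\psi^2k^{-\beta}/\beta$ and $r(2k)=\sum_j\psi_j\psi_{j+2k}\sim c_\psi^2B(2k)^{-\beta}$. This proves the first limit.

\smallskip
{\it Step 2: the lower bound.} Adding $\mathcal N$ to the forecaster's information can only decrease the error. It then remains to forecast $Y_k^G$ from the past of $\X^G$, a Gaussian process with covariance $\sigma^2r$. Thus $\Delta(k)\ge\sigma^2\Delta_{\rm lin}(k)$.

\smallskip
{\it Step 3: forecasting the Gaussian part.} We show that for each $\epsilon>0$ there are $\F$-measurable $H_k$ with
\begin{equation}\label{Gpart}
\limsup_{k\to\infty}\E(Y_k^G-H_k)^2/r(2k)\le\sigma^2(1-\rho_\beta)+\epsilon .
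\end{equation}
For $\beta\ge1$ take $H_k=0$. For $\beta<1$ let $\Lambda_k:=k^{-1}\sum_{t\ge0}g(t/k)\X(-t)$, where $g$ is a step function on $[0,\infty)$ with bounded support. Put $\mathcal Kg(v):=\int_0^vg(u)(v-u)^{d-1}\d u$ and $g_0(v):=(1+v)^{d-1}$. From $r(k)\sim c_rk^{-\beta}$ and $\int(v-u)_+^{d-1}(v-u')_+^{d-1}\d v=B|u-u'|^{-\beta}$ we get, with the norm and inner product of $L_2(0,\infty)$,
$$
k^\beta\E\Lambda_k^2\to c_rB^{-1}\|\mathcal Kg\|^2,\qquad k^\beta\E\Lambda_kY_k\to c_rB^{-1}\langle\mathcal Kg,g_0\rangle .
$$
Since $\|g_0\|^2=1/\beta$, this gives
$$
\E(Y_k^G-\Lambda_k^G)^2/r(2k)\to\sigma^2\big(1-\rho_\beta+2^\beta B^{-1}\|\mathcal Kg-g_0\|^2\big).
$$
The Laplace transform $\Gamma(d)p^{-d-1}(1-\e^{-p})$ of $\mathcal K\1_{[0,1)}$ is outer in the right half-plane, being a product of powers of functions with positive real part. By the Beurling--Lax theorem (Lax, 1959), the right translates of $\mathcal K\1_{[0,1)}$ span a dense subspace of $L_2(0,\infty)$. So $\|\mathcal Kg-g_0\|$ can be made arbitrarily small.

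For $\beta<1$ one has $\sum_{t=1}^n\X^P(t)=o_p(n^{1-\beta/2})$; see Philippe et al.\ (2014, proof of Thm.~3.1(i)). Hence $\Lambda_k^P=o_p(k^{-\beta/2})$. Let $H_k$ be $\Lambda_k$ truncated at $\pm Kk^{-\beta/2}$. As $\Lambda_k^G$ is Gaussian with variance $O(k^{-\beta})$, $\limsup_kk^\beta\E(H_k-\Lambda_k^G)^2$ tends to $0$ as $K\to\infty$. This proves (\ref{Gpart}).

\smallskip
{\it Step 4: forecasting the Poisson part.} For $\eta>0$ let $\chi(x):={\rm sign}(x)\min\{(|x|-\eta)_+,1/\eta\}$. Both $\chi(x)$ and $x-\chi(x)$ are $1$-Lipschitz, and $(x-\chi(x))^2\le\eta|x|+\eta^2x^4$. We claim that
\begin{equation}\label{Ppart}
\lim_{\eta\to0}\limsup_{k\to\infty}k^\beta\,\E\big(Y_k^P-\chi(Y_k')\big)^2=0 .
\end{equation}
Split $Y_k^P=U_1+U_2$, where $U_1$ comes from the jumps with $\epsilon<|y|<1/\epsilon$. By (\ref{Lmom}), $\E|U_1|+\E U_1^4\le C_\epsilon k^{-\beta}$, while $\sup_kk^\beta\E U_2^2\to0$ as $\epsilon\to0$. So (\ref{Ppart}) holds with $\chi(Y_k^P)$ in place of $\chi(Y_k')$. Next,
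$$
\E\big(\chi(Y_k)-\chi(Y_k^P)\big)^2\le\E(Y_k^G)^2\1(|Y_k^G|>\eta/2)+\E(Y_k^G)^2\,\P(|Y_k^P|>\eta/2)=O(k^{-2\beta}).
$$
Finally, for every $\delta>0$,
$$
\E\big(\chi(Y_k)-\chi(Y_k')\big)^2\le2\delta^2\,\P(|Y_k|>\eta)+4\eta^{-2}\,\P(|Y_k-Y_k'|>\delta).
$$
The first term is at most $C\delta^2\eta^{-2}k^{-\beta}$, and the second is $o(k^{-\beta})$ by Theorem \ref{tail} with $\alpha=2$. Letting $\delta\to0$ proves (\ref{Ppart}).

By conditional independence, $\E[Y_k|\F,Y_k']=\E[Y_k|\F]$, and hence $r(2k)\Delta(k)\le\E(Y_k-H_k-\chi(Y_k'))^2$. Together with (\ref{Gpart}) and (\ref{Ppart}) this gives $\limsup_k\Delta(k)\le\sigma^2(1-\rho_\beta)$. \hfill$\Box$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Rate of decay of the relative loss}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{thm}\label{second}
Assume (\ref{Wcond}), (\ref{bcond}) and (\ref{acond}), and let $\theta$ be as in (\ref{theta}).

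\smallskip
\noi(i) If $\E|W|^{2+\delta}<\infty$ for some $\delta>0$, then $\Delta(k)=k^{-\gamma+o(1)}$, where
$$
\gamma=\min\Big\{\frac{\theta}{1+\theta},\ \theta(2-\alpha)\Big\}
=\min\Big\{\frac13,\ 1-\frac\alpha2,\ \frac{\beta}{\alpha+\beta},\ \frac{\beta(2-\alpha)}{\alpha}\Big\}.
$$
(ii) For every $0<\xi<\theta$, with the infimum taken over all $\F$-measurable $H$,
$$
\inf_H\P(|Y_k-H|>k^{-\xi})=k^{-\beta+\alpha\xi-(\theta-\xi)/(1+\theta)+o(1)} .
$$
\end{thm}

\begin{rem}\label{gam}{\rm The upper bounds do not use the lower bound on $\Pi$ in (\ref{acond}). Taking $\alpha$ small, we get $\Delta(k)\le k^{-1/3+o(1)}$ for every $\beta>0$ when $W$ is the centered Gamma law simulated by Philippe et al.\ (2014). The same holds for a centered compound Poisson law with a moment of order above two.}
\end{rem}

\begin{rem}{\rm By (G4), the upper bounds use only $\X(t)$, $-k\log k\le t\le0$. Hence the statements about $\Delta(k)$ in Theorems \ref{first} and \ref{second} remain true if only these values are observed.}
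\end{rem}

For the lower bounds we show that a slow drift is hidden by the other shots. No smoothness of $\pi$ is available, so we use the density of $\Phi$. By (\ref{acond}) there is $K>1$ with
\begin{equation}\label{shell}
\pi(\{u/K<|y|\le u\})\ge u^{-\alpha},\qquad 0<u\le u_0 .
\end{equation}
Fix $\epsilon_0\in(0,1)$ such that $\phi(a)/(1-a)^\beta$ is bounded above and away from zero on $[1-\epsilon_0,1)$.

For $m\ge1$ and $0<\tau\le1$ let $Z_\tau=(Z_\tau(0),\dots,Z_\tau(m))$ be the compensated sum of $h_z$ over a Poisson process with intensity $\tau\lambda$, restricted to
\begin{equation}\label{region}
0\le s\le m,\qquad 0\le a\le1-\epsilon_0/(2m).
\end{equation}
For $h\in\R^{m+1}$ with $h(0)=0$ define the seminorm $\I_\tau(h):=\sup_F|\E\,\partial_hF(Z_\tau)|$. The supremum is over smooth $F$ with bounded derivatives and $|F|\le1$. Integration along a segment and approximation give
\begin{equation}\label{TV}
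|\P(Z_1+h\in D)-\P(Z_1\in D)|\le\I_1(h)\qquad\text{for all Borel sets }D .
\end{equation}
The constants in the next two lemmas do not depend on $m$ or $\tau$. The first lemma is an integration by parts in the manner of Bismut (1983), applied to the coefficients instead of the jump sizes.

\begin{lemma}\label{CM}
$\I_\tau(h)\le C\tau^{-1/\alpha}\|h\|$, where $\|\cdot\|$ is the Euclidean norm.
\end{lemma}

\noi{\it Proof.} Take a short interval $D_0\subset(1-\epsilon_0,1-\epsilon_0/2)$ centered at $a_*:=1-3\epsilon_0/4$. Let $p$ be a $C^1$ probability density that vanishes outside $D_0$ and has $\int(p')^2/p<\infty$. Then $\phi\ge c_pp$ on $D_0$ for some $c_p>0$.

From the shots born at each time $s=0,\dots,m-1$ split off an independent Poisson process with intensity $\tau c_pp(a)\d a\,\pi(\d y)$. Generate it by listing the sizes in order of decreasing modulus and then attaching i.i.d.\ coefficients with density $p$. Let $(a_s,y_s)$ be the first point of the list. Then $\P(|y_s|\le u)=\e^{-\tau c_p\Pi(u)}$, so $\E y_s^{-2}\le C\tau^{-2/\alpha}$. Moreover,
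$$
Z_\tau(t)=\sum_{0\le s<t}y_sa_s^{t-s}+Z^\circ(t),
$$
where the $a_s$ are i.i.d.\ and independent of the pair $((y_s),Z^\circ)$.

Consider the $m\times m$ matrix $\mathbf A_{ts}:=(t-s)a_s^{t-s-1}\1(s<t)$, $1\le t\le m$, $0\le s<m$. It is triangular with unit diagonal. If all $a_s$ equal $a_*$, it is the Toeplitz matrix with symbol $(1-a_*w)^{-2}$, whose inverse has norm at most $4$. In general it differs from this matrix by at most $\sum_jj\sup_{a\in D_0}|a^{j-1}-a_*^{j-1}|$ in norm, which is below $1/8$ if $D_0$ is short enough. Hence $g:=\mathbf A^{-1}h$ satisfies $\|g\|\le8\|h\|$. By triangularity, $g_s$ depends only on $a_0,\dots,a_{s-1}$.

The chain rule gives $\partial_hF(Z_\tau)=\sum_s(g_s/y_s)\,\partial F(Z_\tau)/\partial a_s$. Integrating by parts in each $a_s$, we obtain
$$
\E\,\partial_hF(Z_\tau)=-\E\Big[F(Z_\tau)\sum_s\frac{g_s}{y_s}\frac{p'(a_s)}{p(a_s)}\Big].
$$
The terms of the sum are orthogonal, so its second moment is at most $C\tau^{-2/\alpha}\|h\|^2$. \hfill$\Box$

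\begin{lemma}\label{boot}
$\I_1(\1_I)\le C|I|^\theta$ for every interval $I\subset\{1,\dots,m\}$. Consequently, if $h(0)=0$,
\begin{equation}\label{BV}
\I_1(h)\le Cm^\theta\sum_{t=1}^m|h(t)-h(t-1)| .
\end{equation}
\end{lemma}

\noi{\it Proof.} Inequality (\ref{BV}) follows from the first claim by writing $h$ as a combination of the $\1_{[t,m]}$. Lemma \ref{CM} gives the first claim with exponent $1/2$, so it remains to prove it with exponent $\vartheta:=\beta/\alpha$. By the same lemma,
$$
Q:=\sup_{0<\tau\le1}\max_I\ \tau^{1/\alpha}|I|^{-\vartheta}\I_\tau(\1_I)
$$
is finite. We derive an inequality for $Q$ that bounds it independently of $m$. Since $h_z=y\sum_{n\ge1}(1-a)a^{n-1}\1_{[s,s+n)}$, we have
\begin{equation}\label{oneshot}
\I_\tau(h_z)\le CQ\tau^{-1/\alpha}|y|L^\vartheta,\qquad s\ge1,\ a\ge0 .
\end{equation}

Let $1\le\ell\le m$. Call $\varphi:\{0,\dots,m\}\to[-1,1]$ an {\it $\ell$-bump} if $\varphi(0)=0$, $|\varphi(t)-\varphi(t-1)|\le1/\ell$, and $\varphi\ne0$ at no more than $4\ell$ points. Given such $\varphi$, put $D_\ell:=[1-\epsilon_0/\ell,\,1-\epsilon_0/(2\ell)]$ and
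$$
g(s,a):=\big(\varphi(s)-a\varphi(s-1)\big)\1(1\le s\le m,\ a\in D_\ell)/\Phi(D_\ell).
$$
Telescoping in $s$ and the bound $\Phi(D_\ell)\ge c\ell^{-1-\beta}$ show that
$$
\int g(s,a)a^{t-s}\1(t\ge s)\,\d\nu=\varphi(t),\qquad\int|g|\,\d\nu\le C,\qquad\int g^2\d\nu\le C\ell^\beta .
$$
For $0<u\le u_0$ let $\mu:=\int_{u/K<|y|\le u}y^2\pi(\d y)$, so that $\mu\ge cu^{2-\alpha}$ by (\ref{shell}). Put $q(z):=g(s,a)\,y\,\1(u/K<|y|\le u)/(\tau\mu)$. Then $\tau\int q(z)h_z\,\lambda(\d z)=\varphi$. By the Mecke formula (Last and Penrose, 2017, Thm.~4.1),
\begin{equation}\label{mecke}
\tau\int q(z)\,\E[F(Z_\tau+h_z)-F(Z_\tau)]\,\lambda(\d z)
\end{equation}
is the covariance of $F(Z_\tau)$ with the sum of $q$ over the Poisson points. Its modulus is therefore at most $(\tau\int q^2\d\lambda)^{1/2}\le C(\ell^\beta u^{\alpha-2}/\tau)^{1/2}$.

The vector $Z_\tau$ is distributed as the sum of two independent copies of $Z_{\tau/2}$. Using one copy for each derivative gives $|\E\,\partial_h^2F(Z_\tau+v)|\le\I_{\tau/2}(h)^2$ for every fixed vector $v$. By Taylor's formula and (\ref{oneshot}), the expression (\ref{mecke}) thus differs from $\E\,\partial_\varphi F(Z_\tau)$ by at most
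$$
\tau\int|q(z)|\,\I_{\tau/2}(h_z)^2\lambda(\d z)\le CuQ^2\tau^{-2/\alpha}\ell^{2\vartheta}.
$$
Choosing $u=\epsilon\tau^{1/\alpha}\ell^{-\vartheta}$ with $0<\epsilon\le u_0$, we conclude that
\begin{equation}\label{bump}
\I_\tau(\varphi)\le C\tau^{-1/\alpha}\ell^\vartheta\big(\epsilon^{\alpha/2-1}+\epsilon Q^2\big).
\end{equation}

Now let $\chi_\ell(t):=\min\{1,{\rm dist}(t,\Z\setminus I)/\ell\}$, and let $\ell_*$ be the power of $2$ in $(|I|/2,|I|]$. Then
$$
\1_I=\chi_1=\chi_{\ell_*}+\sum_{\ell=2^i<\ell_*}(\chi_\ell-\chi_{2\ell}),
$$
where $\chi_{\ell_*}$ is an $\ell_*$-bump and $\chi_\ell-\chi_{2\ell}$ is an $\ell$-bump. Summing (\ref{bump}) gives $Q\le C(\epsilon^{\alpha/2-1}+\epsilon Q^2)$. With $\epsilon=u_0(1+Q)^{-1-\alpha/4}$ this becomes $Q\le C(1+Q)^{1-\alpha/4}$, whence $Q\le C$. \hfill$\Box$

\begin{prop}\label{lower}
Assume (\ref{Wcond}), (\ref{bcond}) and (\ref{acond}). There is $c_0>0$ such that for all large $k$, all integers $m$ with $k^{1/(1+\theta)}\le m\le k/(\log k)^2$, and all $\F$-measurable $H$,
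$$
\P(|Y_k-H|>c_0x)\ge c_0\,m\,k^{-1-\beta}x^{-\alpha},\qquad\text{where } x:=km^{-1-\theta} .
$$
\end{prop}

\noi{\it Proof.} Note that $k^{-1/2}\le x\le1$. Put $u:=\epsilon_1x$ with a small constant $\epsilon_1\le u_0$. Let $\mathcal B$ be the set of $z$ with $-m<s\le0$, $1/k\le1-a\le2/k$ and $u/K<|y|\le u$. Let $\mathcal B^*$ be its image under $z\mapsto z^*:=(s,a-2/k,y)$. By (\ref{bcond}) this map distorts $\lambda$ by bounded factors, and by (\ref{shell}) both sets have measure of exact order $mk^{-1-\beta}x^{-\alpha}$. This quantity equals $(m/k)^{1+\alpha}m^{\alpha\theta}k^{-\beta}\le1$.

Let $z\in\mathcal B$. Since $k\le k-s\le2k$, there is a constant $c_2>0$ with
\begin{equation}\label{sep}
|h_z(k)-h_{z^*}(k)|>4c_2u .
\end{equation}
On the other hand, $h_z-h_{z^*}$ vanishes for $t\le-m$, and its increments are at most $4u/k$ in modulus. Shift time so that $\{0,\dots,m\}$ in (\ref{region}) becomes $\{-m,\dots,0\}$. For $\epsilon_1$ small, (\ref{BV}) gives
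\begin{equation}\label{close}
\I_1(h_z-h_{z^*})\le Cum^{1+\theta}/k=C\epsilon_1\le1/4 .
\end{equation}

The shifted region (\ref{region}) is disjoint from $\mathcal B\cup\mathcal B^*$. Let $(Z,U)$ be its contribution to $((\X(t))_{t\le0},Y_k)$. Then $Z$ vanishes before $-m$ and has the law of $Z_1$ on $[-m,0]$. Also $\E U^2\le C\e^{-\epsilon_0k/m}$, so that $\P(|U|>c_2u)\le1/8$.

Given that $z$ is the only point of $\mathcal N$ in $\mathcal B\cup\mathcal B^*$, the observed past is $Z+\tilde Z+h_z$ and $Y_k=U+\tilde U+h_z(k)$. Here $(\tilde Z,\tilde U)$ is independent of $(Z,U)$ and does not depend on $z$. Regard $H$ as a function of the past, and let $p(z)$ be the corresponding conditional probability that $|Y_k-H|>c_2u$. For $z\in\mathcal B$ put $V:=\tilde U-H(Z+\tilde Z+h_z)$. Then
\begin{align*}
p(z)&\ge\P(|V+h_z(k)|>2c_2u)-\tfrac18,\\
p(z^*)&\ge\P(|V+h_{z^*}(k)|>2c_2u)-\tfrac18-\tfrac14,
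\end{align*}
where the second line uses (\ref{TV}) and (\ref{close}) conditionally on $(\tilde Z,\tilde U)$. By (\ref{sep}), at least one of the two events on the right always occurs. Hence $p(z)+p(z^*)\ge1/2$, and
$$
\P(|Y_k-H|>c_2u)\ge\e^{-\lambda(\mathcal B\cup\mathcal B^*)}\int_{\mathcal B\cup\mathcal B^*}p\,\d\lambda\ge c\lambda(\mathcal B).
$$
This proves the proposition. \hfill$\Box$

\medskip
\noi{\it Proof of Theorem \ref{second}.} (i) Proposition \ref{lower} with $H=\E[Y_k|\F]$ gives
$$
\Delta(k)\ge c\,(m/k)(km^{-1-\theta})^{2-\alpha}.
$$
The choice $m=\lceil k^{1/(1+\theta)}\rceil$ yields $\Delta(k)\ge ck^{-\theta/(1+\theta)}$, and $m=\lfloor k/(\log k)^2\rfloor$ yields $\Delta(k)\ge k^{-\theta(2-\alpha)-o(1)}$.

For the upper bound, put $D_k:=|Y_k-Y_k'|$, $x_0:=k^{\eta-\theta}$ with $\eta$ small, and $x_1:=k^{(1+\beta)/\delta}$. We treat three ranges of $D_k$.

With probability at least $1-2\lambda(s\le0,\,|h_z(k)|>x_0)$, neither copy has a shot with $|h_z(k)|>x_0$. On this event the compensators of such shots cancel in $Y_k-Y_k'$. So, by (\ref{Ucond}) and (\ref{Lmom}),
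$$
\E(D_k\wedge x_0)^2\le4\int_{s\le0}\big(h_z(k)^2\wedge x_0^2\big)\lambda(\d z)\le Cx_0^{2-\alpha}\sum_{i\ge k}\E|a|^{\alpha i}\le Ck^{2\eta-\beta-\gamma}.
$$
Next, Theorem \ref{tail} with $A$ large gives
\begin{align*}
\int_{x_0}^{x_1}2x\,\P(D_k>x)\,\d x
&\le Ck^{\eta-\beta-\theta/(1+\theta)}\Big(\int_{k^{-\theta}}^1x^{1-\alpha-1/(1+\theta)}\d x+\log k\Big)\\
&\le Ck^{\eta-\beta-\gamma}\log k .
\end{align*}
Finally, the L\'evy measure of $\X(0)$ has a finite moment of order $2+\delta$, so $\E|Y_k|^{2+\delta}\le\E|\X(0)|^{2+\delta}<\infty$. Hence $\E D_k^2\1(D_k>x_1)\le Cx_1^{-\delta}=Ck^{-1-\beta}$. Since $\eta$ is arbitrary, these three bounds and (\ref{replica}) give $\Delta(k)\le k^{-\gamma+o(1)}$.

\smallskip
(ii) A conditional median $H$ of $Y_k$ given $\F$ satisfies $\P(|Y_k-H|>x)\le2\P(D_k>x)$. The upper bound thus follows from Theorem \ref{tail} with $x=k^{-\xi}$. The lower bound is Proposition \ref{lower} with $m=\lfloor(c_0k^{1+\xi})^{1/(1+\theta)}\rfloor$. \hfill$\Box$

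\section*{References}
\small
\begin{description}
\itemsep -.04cm

\item{\sc Barndorff-Nielsen, O.E.} (2001). Superposition of Ornstein--Uhlenbeck type processes. {\em Theory Probab. Appl.} {\bf 45}, 175--194.

\item{\sc Bismut, J.-M.} (1983). Calcul des variations stochastique et processus de sauts. {\em Z. Wahrsch. verw. Geb.} {\bf 63}, 147--235.

\item{\sc Celov, D., Leipus, R. and Philippe, A.} (2010). Asymptotic normality of the mixture density estimator in a disaggregation scheme. {\em J. Nonparametric Statist.} {\bf 22}, 425--442.

\item{\sc Curato, I.V. and Stelzer, R.} (2019). Weak dependence and GMM estimation of supOU and mixed moving average processes. {\em Electron. J. Statist.} {\bf 13}, 310--360.

\item{\sc Grahovac, D., Leonenko, N.N. and Taqqu, M.S.} (2019). Limit theorems, scaling of moments and intermittency for integrated finite variance supOU processes. {\em Stoch. Proc. Appl.} {\bf 129}, 5113--5150.

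\item{\sc Granger, C.W.J.} (1980). Long memory relationships and the aggregation of dynamic models. {\em J. Econometrics} {\bf 14}, 227--238.

\item{\sc Inoue, A.} (2000). Asymptotics for the partial autocorrelation function of a stationary process. {\em J. Anal. Math.} {\bf 81}, 65--109.

\item{\sc Kohn, R.} (1982). When is an aggregate of a time series efficiently forecast by its past? {\em J. Econometrics} {\bf 18}, 337--349.

\item{\sc Last, G. and Penrose, M.} (2017). {\em Lectures on the Poisson Process.} Cambridge Univ. Press, Cambridge.

\item{\sc Lax, P.D.} (1959). Translation invariant spaces. {\em Acta Math.} {\bf 101}, 163--178.

\item{\sc Leipus, R., Oppenheim, G., Philippe, A. and Viano, M.-C.} (2006). Orthogonal series density estimation in a disaggregation scheme. {\em J. Statist. Plan. Inf.} {\bf 136}, 2547--2571.

\item{\sc L\"utkepohl, H.} (1987). {\em Forecasting Aggregated Vector ARMA Processes.} Springer, Berlin.

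\item{\sc McDiarmid, C.} (1989). On the method of bounded differences. In: {\em Surveys in Combinatorics, 1989}, Cambridge Univ. Press, Cambridge, 148--188.

\item{\sc Philippe, A., Puplinskait\.e, D. and Surgailis, D.} (2014). Contemporaneous aggregation of triangular array of random-coefficient AR(1) processes. {\em J. Time Ser. Anal.} {\bf 35}, 16--39. arXiv:1302.4815.

\item{\sc Puplinskait\.e, D. and Surgailis, D.} (2010). Aggregation of a random-coefficient AR(1) process with infinite variance and idiosyncratic innovations. {\em Adv. Appl. Probab.} {\bf 42}, 509--527.

\item{\sc Robinson, P.M.} (1978). Statistical inference for a random coefficient autoregressive model. {\em Scand. J. Statist.} {\bf 5}, 163--168.

\item{\sc Rosenblatt, M.} (2000). {\em Gaussian and Non-Gaussian Linear Time Series and Random Fields.} Springer, New York.

\item{\sc Rousseeuw, P.J. and Bassett, G.W.} (1990). The remedian: a robust averaging method for large data sets. {\em J. Amer. Statist. Assoc.} {\bf 85}, 97--104.

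\item{\sc Tiao, G.C. and Guttman, I.} (1980). Forecasting contemporal aggregates of multiple time series. {\em J. Econometrics} {\bf 12}, 219--230.

\item{\sc Tur\'an, P.} (1984). {\em On a New Method of Analysis and Its Applications.} Wiley, New York.

\end{description}

\end{document}
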